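\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\kors}{\textsc{KORS}}
\newcommand{\skons}{\textsc{Sketched-KONS}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\deff}{d_{\mathrm{eff}}}
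\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sketched Kernel Online Newton Step\\ without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\skons{} is a second-order method for \emph{kernel online convex optimization} that keeps a random subset of the gradients in its preconditioner. Calandriello, Lazaric, and Valko (2017) showed that a floor $\gamma$ on the sampling probabilities gives $\cO(\deff\log(T)/\gamma)$ regret, where $\deff$ is the effective dimension, and shrinks the quadratic cost of a step by $\gamma^2$. Their proof first establishes a spectral approximation using a matrix martingale inequality. In this paper, we prove the theorem with neither. We show that a power of one scalar potential is a supermartingale, using only the Sherman--Morrison formula, the Cauchy--Schwarz inequality, and elementary bounds on $e^x$. This one fact controls both the regret and the size of the dictionary. The proof keeps the original oversampling factor and leading constant, and it accounts for the dependence of the gradients on earlier coin flips.
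\end{abstract}

\section{Introduction}

\emph{Kernel online convex optimization} (KOCO) is a game of $T$ rounds in which a learner predicts with a function from a reproducing kernel Hilbert space and then suffers a convex loss. Its regret is its total loss minus that of the best fixed function. For curved losses, the \emph{online Newton step} (ONS) of \citet{hazan} has logarithmic regret, but with kernels its $t$-th step costs $\cO(t^2)$.

\textbf{Sketched Newton steps.}
\citet{luo} speed up ONS in finite dimension by sketching its preconditioner. For kernels, \citet{clv}, henceforth CLV, propose \skons. It keeps each gradient with probability at least $\gamma$, and with higher probability when an estimate of its ridge leverage score is large. The estimates come from \emph{kernel online row sampling} (\kors), their kernel version of the sampler of \citet{cohen}, which later methods also use \citep{pros,jezequel}. The main theorem of CLV, their Thm.~3, bounds the regret and the cost of \skons.

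\textbf{Analyses by matrix concentration.}
CLV first show that \kors{} approximates the exact preconditioner within a factor $1\pm\eps$. To do so, they normalize the error by the matrix at the target time, freeze the process when it becomes inaccurate, and apply the matrix Freedman inequality \citep{tropp}. They then bound the dictionary by stochastic domination and transfer the accuracy to the sketch. This argument treats the sampled vectors as fixed, whereas in \skons{} they are gradients that depend on earlier coins. \citet{goranci} recently proved a spectral guarantee for such adaptive streams, and adapting it is the shortest route to the theorem that we know from the literature. Their proof extends the matrix Freedman inequality to a changing normalization. It uses Lieb's theorem, an eigenvalue comparison under contractions, and stopping times.

\textbf{Analyses by potentials.}
Tracking the trace of an inverse through rank-one updates is the method of \citet{bss}. It was randomized by \citet{leesun} and made online by \citet[Sect.~4]{cohen}. Those algorithms derive their selection rules from the potential. We borrow the device to analyze a rule that is already given.

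\textbf{Contributions.}
We give a self-contained scalar proof of the main theorem of CLV. It rests on two observations. First, the regret depends only on a sum of quadratic forms, and this sum can be controlled by comparing the sketch directly with the \kors{} matrix. Neither needs to be close to the exact preconditioner. Second, the trace that makes this comparison bounds its own upward jumps, which yields a high-probability bound. The new work is a single one-step calculation (Lem.~\ref{lem:potential}). Applied with $\gamma=1$, the same calculation bounds the dictionary.

\section{Background}

\textbf{Notation.}
We write $\preceq$ for the positive semi-definite (PSD) order and $\|\bw\|_\bM^2=\bw^\tp\bM\bw$. Logarithms are natural.

\textbf{Kernels.}
The points $\bx_1,\dots,\bx_T$ have feature vectors $\bphi_1,\dots,\bphi_T$ of unit norm. We work in their span, so all matrices are finite. The Gram matrix of the first $t$ features is $\bK_t$, and the \emph{effective dimension} is $\deff^t(\alpha)=\Tr(\bK_t(\bK_t+\alpha\bI)^{-1})$. A kernel evaluation has unit cost.

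\textbf{Kernelized online convex optimization.}
In round $t$ the learner sees $\bx_t$, predicts $\widehat y_t=\bphi_t^\tp\bw_t$, and observes the derivative at $\widehat y_t$ of a convex loss $\ell_t$. The gradient is $\bg_t=\ell_t'(\widehat y_t)\bphi_t$. As in the analysis of CLV, the points are arbitrary but fixed in advance. The losses may depend on the coins of earlier rounds. Let $\cS_t=\{\bw:|\bphi_t^\tp\bw|\le C\}$, and let $\bw^*$ minimize the total loss over $\cS=\bigcap_t\cS_t$. The regret is
\[
R_T=\sum\nolimits_{t=1}^T\big(\ell_t(\bphi_t^\tp\bw_t)-\ell_t(\bphi_t^\tp\bw^*)\big).
\]
There are constants $L,\sigma>0$ such that the following hold for all $t$ and all $y,y'\in[-C,C]$.

\begin{assumption}\label{asm:lip}
$|\ell_t'(y)|\le L$.
\end{assumption}
\begin{assumption}\label{asm:curv}
$\ell_t(y')\ge\ell_t(y)+\ell_t'(y)(y'-y)+\frac\sigma2\big(\ell_t'(y)(y'-y)\big)^2$.
\end{assumption}

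CLV state Asm.~\ref{asm:curv} for pairs of weights in $\cS$. The two forms agree, because $y\bphi_t\in\cS$ whenever $|y|\le C$.

\section{Kernelized Online Newton Step}\label{sec:ons}

This section is deterministic. Fix $\alpha>0$ and bits $z_t\in\{0,1\}$ that say which gradients are kept. With $\bv_t=\sqrt\sigma\,\bg_t$, the exact and the sketched preconditioners are
\begin{equation}\label{eq:AM}
\bA_t=\alpha\bI+\sum_{j\le t}\bv_j\bv_j^\tp,\qquad
\bM_t=\alpha\bI+\sum_{j\le t}z_j\bv_j\bv_j^\tp .
\end{equation}
Starting from $\bu_1=\mathbf 0$, ONS with the sketched preconditioner plays
\begin{equation}\label{eq:ons}
\bw_t=\argmin_{\bw\in\cS_t}\|\bw-\bu_t\|_{\bM_{t-1}},\qquad
\bu_{t+1}=\bw_t-\bM_t^{-1}\bg_t .
\end{equation}
We define the \emph{charge} of a round, its online ridge leverage score, and the log-determinant by
\[
c_t=\bv_t^\tp\bM_t^{-1}\bv_t,\qquad
\tau_t=\bv_t^\tp\bA_t^{-1}\bv_t,\qquad
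\Lambda_t=\log\Det(\bA_t/\alpha).
\]
The next two lemmas are standard. They follow \citet{hazan}, \citet{luo}, and Lem.~3 of CLV, and we prove them in App.~\ref{app:ons}.

\begin{lemma}\label{lem:ons}
For any bits $z_t$, we have $2\sigma R_T\le\min\big\{T,\ \sigma\alpha\|\bw^*\|^2+\sum_{t\le T}c_t\big\}$.
\end{lemma}

\begin{lemma}\label{lem:logdet}
Let $\kappa=\sigma L^2/\alpha$, $U=\max\{1,\kappa T\}$, and $D=\deff^T(1/\kappa)\log(2U)$. For any bits $z_t$,
\begin{itemize}
\item[\textbf{(1)}] $\sum_{j\le t}z_jc_j\le\Lambda_t$ and $\sum_{j\le t}\tau_j\le\Lambda_t$.
\item[\textbf{(2)}] $\Lambda_t\le\deff^t(1/\kappa)\,(1+\log(1+\kappa t))$.
\item[\textbf{(3)}] If $U>7$, then $D\ge\max\{2,\Lambda_T\}$. If $U\le7$, then $\sum_{t\le T}c_t\le4D$.
\end{itemize}
\end{lemma}

The determinant thus pays for the kept rounds. It remains to pay for the skipped ones, whose charges need not be bounded by an absolute constant.

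\section{Kernel Online Row Sampling}\label{sec:kors}

Given an accuracy $\eps$, a budget $\beta$, and a floor $\gamma\in[0,1]$, let $b=(1+\eps)\beta$. Each round has two coins: $\xi_t$ for the \kors{} dictionary, with probability $q_t$, and $z_t$ for the sketch, with probability $p_t$. Starting from $\bB_0=\alpha\bI$,
\begin{equation}\label{eq:kors}
q_t=\min\big\{1,\ b\,\bv_t^\tp(\bB_{t-1}+\bv_t\bv_t^\tp)^{-1}\bv_t\big\},\qquad
p_t=\max\{q_t,\gamma\},\qquad
\bB_t=\bB_{t-1}+\frac{\xi_t}{q_t}\bv_t\bv_t^\tp ,
\end{equation}
with $0/0=0$. In this section the vectors can be arbitrary. We only require a filtration $(\F_t)$ such that $\bv_t$ is $\F_{t-1}$-measurable, and $\xi_t,z_t$ are $\F_t$-measurable bits with conditional means $q_t,p_t$ given $\F_{t-1}$. The two coins of a round may be independent or coupled in any way.

A vector with $q_t=1$ enters both $\bB_t$ and $\bM_t$ with weight one. Therefore
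\begin{equation}\label{eq:Q}
\bB_t\preceq\bM_t+\bQ_t,\qquad\text{where}\quad
\bQ_t=\sum_{j\le t:\ q_j<1}\frac{\xi_j}{q_j}\bv_j\bv_j^\tp .
\end{equation}
We measure the excess of the dictionary over the sketch by $\Psi_t=\Tr(\bM_t^{-1}\bQ_t)\ge0$.

\begin{lemma}\label{lem:potential}
Let $b>5$ and $k=(b-5)/4$, and let $H$ be a constant with $\sum_{t\le T}z_tc_t\le H$ almost surely. Take either $(\lambda,\mu)=(3/\gamma,0)$, if $\gamma>0$, or $(\lambda,\mu)=(1,5/b)$, and set
\[
X_t=\lambda+1+\Psi_t+2\sum_{j\le t}(1-z_j)c_j+(\lambda-1)\Big(H-\sum_{j\le t}z_jc_j\Big)+\mu(T-t).
\]
Then $(X_t^k)_{0\le t\le T}$ is a positive supermartingale.
\end{lemma}

The idea is as follows. A vector with a large charge has a small sampling probability only if the dictionary greatly exceeds the sketch in the relevant direction. In that case, keeping the vector lowers $\Psi_t$ by a correspondingly large amount. The excess in any one direction is at most the trace, so $X_t$ never grows by more than an $\cO(1/b)$ fraction of itself. This permits a power $k$ of order $b$.

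For the two corollaries, assume $T\ge9$, $0<\eps\le1$, $0<\delta<1$, and $\beta\ge3\log(T/\delta)/\eps^2$.

\begin{corollary}\label{cor:charge}
With $H$ as in Lem.~\ref{lem:potential}, each of the following holds w.p.\ at least $1-\delta/3$:
\[
\textbf{(1)}\ \ \sum_{t\le T}c_t\le\frac{3H+2}{\gamma}\quad(\text{if }\gamma>0),
\qquad\qquad
\textbf{(2)}\ \ \sum_{t\le T}c_t\le H+1+\frac{5T}{2\beta}.
\]
\end{corollary}

\begin{corollary}\label{cor:size}
Let $n_t=\sum_{j\le t}\xi_j$ and $m_t=\sum_{j\le t}z_j$. Then w.p.\ at least $1-2\delta/3$, for all $t\le T$,
\[
n_t\le(b+1)(13\Lambda_t+36),\qquad m_t\le2n_t+2\gamma t+3\log(3/\delta).
\]
\end{corollary}

\section{Sketched ONS}\label{sec:skons}

\begin{algorithm}[t]
\caption{\skons{} (CLV), with stepsizes $\eta_t=\sigma$}\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $\bu_1=\mathbf 0$ and $\bM_0=\bB_0=\alpha\bI$
\FOR{$t=1,\dots,T$}
\STATE receive $\bx_t$, compute $\bw_t$ by Eq.~\ref{eq:ons}, predict $\bphi_t^\tp\bw_t$, and observe $\bg_t$
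\STATE compute $q_t$ and $p_t$ by Eq.~\ref{eq:kors}
\STATE draw $\xi_t\sim\mathrm{Bernoulli}(q_t)$ and $z_t\sim\mathrm{Bernoulli}(p_t)$
\STATE update $\bB_t$, $\bM_t$, and $\bu_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg} combines the two previous sections.\footnote{This is the recursion analyzed in the proof of Thm.~3 of CLV. They write $\overline{\bphi}_t$, $\widetilde\bA_t$, $\bA_t^{\mathcal I_t}$, and $\overline\tau_{t,t}$ for our $\bv_t$, $\bM_t$, $\bB_t$, and $\tau_t$. Their pseudocode displays it unrolled. For the two forms to agree, the prediction $\widetilde y_i$ in the coefficient of their Lem.~4 must carry the factor $z_i$.} Its guarantee is the main theorem.

\begin{theorem}[CLV, Thm.~3]\label{thm:main}
Let Asm.~\ref{asm:lip}--\ref{asm:curv} hold, and let $\alpha>0$, $0\le\gamma\le1$, $0<\eps\le1$, $0<\delta<1$, and $\beta\ge3\log(T/\delta)/\eps^2$. Set
\[
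\tau_{\min}=\min_{t\le T}\tau_t,\qquad
\theta=\min\big\{1,\max\{\gamma,\beta\tau_{\min}\}\big\},\qquad
U=\max\{1,\sigma L^2T/\alpha\}.
\]
Then w.p.\ at least $1-\delta$, Alg.~\ref{alg} has regret
\begin{equation}\label{eq:main}
R_T\le\frac\alpha2\|\bw^*\|^2+2\,\frac{\deff^T\big(\alpha/(\sigma L^2)\big)\log(2U)}{\sigma\theta},
\end{equation}
and every iteration $t$ takes $\cO\big(t+\beta^2(1+\Lambda_t)^2+\gamma^2t^2\big)$ time and space, where
\[
\Lambda_t\le\max\{1,\sigma L^2\}\,\deff^t(\alpha)\,\big(1+\log(1+\sigma L^2t/\alpha)\big).
\]
\end{theorem}

\textbf{Proof sketch:}
By Lem.~\ref{lem:ons}, it suffices to bound the total charge by $4D/\theta$. Outside trivial cases, Lem.~\ref{lem:logdet} lets us take $H=D\ge2$ and gives $\tau_{\min}\le D/T$. The first bound of Cor.~\ref{cor:charge} then handles the term $\gamma$ in $\theta$, and the second handles $\beta\tau_{\min}$. A step costs $\cO(t+n_t^2+m_t^2)$, which Cor.~\ref{cor:size} bounds. The full proof is in App.~\ref{app:skons}.

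\section{Discussion}

\textbf{Regret guarantees.}
CLV print their bound with $\alpha\|\bw^*\|^2$, $\log(2\sigma L^2T)$, and $\max\{\gamma,\beta\tau_{\min}\}$. Eq.~\ref{eq:main} implies that formula when $\alpha\ge1$, $\sigma L^2T\ge1$, and $\beta\tau_{\min}\le1$. Elsewhere it follows their proofs, in which the logarithm is $\log(2\sigma L^2T/\alpha)$ and the maximum is a lower bound on a probability, hence at most one.

The printed formula cannot hold without such conventions. Take $T=2$, $C=\alpha=1$, $\bx_1=\bx_2$, and the losses $(y-1)^2$ and $(y+1)^2$. Then $\bw^*=\mathbf 0$ and the regret is positive. As $\beta\to\infty$, the regret is eventually constant while the uncapped bound tends to zero. Also, multiplying the losses and $\alpha$ by a small constant changes no prediction but makes $\log(2\sigma L^2T)$ negative.

\textbf{Computational cost.}
CLV abbreviate the cost as $\cO(\deff^t(\alpha)^2+t^2\gamma^2)$. This omits the factors of $\beta$ and the logarithms in their Thm.~2, and the $\cO(t)$ cost of a prediction noted in their Sect.~6. Their dictionary bound also assumes $\sum_{j\le t}\tau_j\ge1$, under which $1+\Lambda_t\le2\Lambda_t$. Thm.~\ref{thm:main} gives the same cost with these terms displayed.

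\textbf{The role of the smallest score.}
Since $\tau_{\min}\le\Lambda_T/T$, the ratio $\Lambda_T/(\beta\tau_{\min})$ is at least $T/\beta$. This part of the theorem therefore allows an average charge of order $1/\beta$ per round. That is why we never have to show that the estimated scores dominate the true ones.

\textbf{Limitations.}
Our argument does not give the two-sided spectral approximation in Thm.~2 of CLV. The main theorem does not assert it, and our proof does not use it. Applications that need it for adaptive streams can turn to \citet{goranci}.

\appendix

\section{Preliminary results}

Let $\bM$ be positive definite, $\bh=\bM^{-1}\bv$, and $s=\bv^\tp\bh$. The Sherman--Morrison formula and the determinant lemma state that
\begin{equation}\label{eq:sm}
(\bM+\bv\bv^\tp)^{-1}=\bM^{-1}-\frac{\bh\bh^\tp}{1+s},\qquad
\Det(\bM+\bv\bv^\tp)=(1+s)\Det(\bM).
\end{equation}
In particular, with $s_t=\bv_t^\tp\bM_{t-1}^{-1}\bv_t$, the charge is $c_t=s_t$ if $z_t=0$, and $c_t=s_t/(1+s_t)$ if $z_t=1$.

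The only probabilistic result we cite is the maximal form of Markov's inequality \citep{ville}. A nonnegative supermartingale with constant $Y_0>0$ satisfies $\mathbb P(\max_tY_t\ge aY_0)\le1/a$ for every $a>0$.

\section{Proofs for Section~\ref{sec:ons}}\label{app:ons}

\begin{proof}[Proof of Lem.~\ref{lem:ons}]
Let $a_t=\bg_t^\tp(\bw_t-\bw^*)$. By Asm.~\ref{asm:curv}, $2R_T\le\sum_t(2a_t-\sigma a_t^2)$. Each term is at most $1/\sigma$, which gives the first bound. Projection onto the convex set $\cS_t\ni\bw^*$ does not increase the $\bM_{t-1}$-distance to $\bw^*$, and $\bM_t\preceq\bM_{t-1}+\sigma\bg_t\bg_t^\tp$. Hence
\[
\|\bu_{t+1}-\bw^*\|_{\bM_t}^2=\|\bw_t-\bw^*\|_{\bM_t}^2-2a_t+\frac{c_t}\sigma
\le\|\bu_t-\bw^*\|_{\bM_{t-1}}^2-(2a_t-\sigma a_t^2)+\frac{c_t}\sigma .
\]
Summing over $t$ gives the second bound.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:logdet}]
(1) We have $z_jc_j\le\log(1+z_js_j)$. By Eq.~\ref{eq:sm}, these logarithms sum to $\log\Det(\bM_t/\alpha)\le\Lambda_t$. This holds for any vectors and bits, and setting all bits to one gives the claim for $\tau_j$.

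(2) Let $e_i$ be the eigenvalues of $\kappa\bK_t$, so that $\sum_ie_i=\kappa t$ and $\sum_ie_i/(1+e_i)=\deff^t(1/\kappa)$. The function $f(x)=(1+1/x)\log(1+x)$ is increasing, since $x^2f'(x)=x-\log(1+x)$. Asm.~\ref{asm:lip} gives $\bA_t/\alpha\preceq\bI+\kappa\sum_{j\le t}\bphi_j\bphi_j^\tp$, so
\begin{equation}\label{eq:f}
\Lambda_t\le\sum\nolimits_i\log(1+e_i)\le f(\kappa t)\,\deff^t(1/\kappa).
\end{equation}
Finally, $f(x)\le1+\log(1+x)$.

(3) Take $t=T$. If $U>7$, then $U=\kappa T$ and $f(U)\le\log(2U)$, because $f(x)-\log x$ is decreasing and is below $\log2$ at $x=7$. So $D$ is at least the middle term of Eq.~\ref{eq:f}, which is at least $\Lambda_T$ and at least $\log(1+U)>2$. If $U\le7$, then $c_t\le\kappa$ gives
\[
\sum\nolimits_tc_t\le\sum\nolimits_ie_i\le(1+U)\,\deff^T(1/\kappa)\le4D.
\]
The last step uses $1+U\le4\log(2U)$, which holds at $U=1$ and $U=7$, and in between by concavity.
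\end{proof}

\section{Proofs for Section~\ref{sec:kors}}

\begin{proof}[Proof of Lem.~\ref{lem:potential}]
All terms of $X_t$ are nonnegative, so $X_t\ge\lambda+1+\Psi_t$. Condition on $\F_{t-1}$. If $q_t=0$, then $\bv_t=\mathbf 0$. If $q_t=1$, then $z_t=1$ and $\bQ_t=\bQ_{t-1}$. In both cases no term of the potential increases.

Assume now that $0<q_t<1$. Write $\bM,\bB,\bQ,\Psi,X$ for the values at time $t-1$, and drop the index from $\bv_t,s_t,q_t,p_t,\xi_t,z_t$. Define
\[
\bh=\bM^{-1}\bv,\qquad
\rho=1+\frac{\bh^\tp\bQ\bh}{s},\qquad
\omega=\frac{\rho}{\rho+\lambda}<1,\qquad
y=\frac sq,\qquad
\nu=\frac kX .
\]

\textbf{Step 1: Bounding the jump.}
By Cauchy--Schwarz, the definition of $q$, and Eq.~\ref{eq:Q},
\[
s^2=(\bv^\tp\bh)^2\le\bv^\tp(\bB+\bv\bv^\tp)^{-1}\bv\cdot\bh^\tp(\bB+\bv\bv^\tp)\bh\le\frac qb\,(s\rho+s^2).
\]
That is,
\begin{equation}\label{eq:cs}
bs\le q(\rho+s).
\end{equation}
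Since $s\le y$, this gives $(b-1)y\le\rho$. The largest eigenvalue of $\bM^{-1/2}\bQ\bM^{-1/2}$ is at most its trace, so $\bQ\preceq\Psi\bM$. Thus $\rho\le1+\Psi$ and $X\ge\rho+\lambda$. As $k+1=(b-1)/4$, we obtain
\begin{equation}\label{eq:jump}
\nu y+\frac{y}{\rho+\lambda}\le\frac{(k+1)y}{\rho+\lambda}\le\frac\omega4 .
\end{equation}

\textbf{Step 2: Bounding the moment.}
By Eq.~\ref{eq:sm},
\[
\Psi_t-\Psi=\frac{\xi c_t}{q}-z\,\frac{\bh^\tp\bQ\bh}{1+s}\le\xi y-z\,\frac{(\rho-1)s}{1+s}.
\]
The other terms of the potential change by $2(1-z)s-z(\lambda-1)s/(1+s)-\mu$. Adding the two,
\[
X_t-X\le2s-\mu+\xi y-zG,\qquad\text{where}\quad G=\frac{s(\rho+\lambda+2s)}{1+s}.
\]
For any two bits, $e^{\nu\xi y-\nu zG}\le1+\xi(e^{\nu y}-1)-z(1-e^{-\nu G})$. Using $1+x\le e^x$ twice,
\[
\E\big[(X_t/X)^k\big]\le\E\big[e^{\nu(X_t-X)}\big]
\le\exp\big(\nu(2s-\mu)+q(e^{\nu y}-1)-p(1-e^{-\nu G})\big).
\]
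We have $e^x-1\le x+\frac45x^2$ on $[0,1]$, and $\nu y\le\omega/4$. Hence $q(e^{\nu y}-1)\le\nu s(1+\omega/5)$. We also have $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. Hence $p(1-e^{-\nu G})\ge\nu s/N$, where
\begin{equation}\label{eq:N}
N=\frac{s}{pG}+\frac{\nu s}{p}
=\frac{1+s}{p(\rho+\lambda+2s)}+\frac{\nu s}{p}
\le\frac{1}{p(\rho+\lambda+2s)}+\frac\omega4 .
\end{equation}
The last step uses $s/p\le y$ and Eq.~\ref{eq:jump}. It therefore suffices to show that
\begin{equation}\label{eq:goal}
s\Big(3+\frac\omega5-\frac1N\Big)\le\mu .
\end{equation}

\textbf{Step 3: Checking the two choices.}
If $(\lambda,\mu)=(3/\gamma,0)$, then $p\ge3/\lambda$, and Eq.~\ref{eq:N} gives
\[
N\le\frac{1-\omega}3+\frac\omega4=\frac{1-\omega/4}{3}.
\]
So $1/N\ge3+3\omega/4$, and Eq.~\ref{eq:goal} holds.

If $(\lambda,\mu)=(1,5/b)$, let $x=bs$. By Eq.~\ref{eq:cs}, $p(\rho+s)\ge x$, so Eq.~\ref{eq:N} gives $N\le1/x+1/4$. The left side of Eq.~\ref{eq:goal} is then at most
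\[
\frac xb\Big(\frac{16}5-\frac{4x}{4+x}\Big)\le\frac5b .
\]
The last inequality rearranges to $4x^2-39x+100\ge0$, which holds because $39^2<1600$.
\end{proof}

For both corollaries, note that $b\ge6\log9>13$, so $k>2$. Moreover, $(1+\eps)\log(1+\eps)\ge2\eps\cdot\eps\log2\ge4\eps^2/3$, so
\begin{equation}\label{eq:tail}
(1+\eps)^{-k}\le2^{5/4}e^{-\beta\eps^2/3}\le3\delta/T\le\delta/3 .
\end{equation}

\begin{proof}[Proof of Cor.~\ref{cor:charge}]
By Lem.~\ref{lem:potential}, Markov's inequality, and Eq.~\ref{eq:tail}, $X_T\le(1+\eps)X_0$ w.p.\ at least $1-\delta/3$. Here
\[
X_0=\lambda+1+(\lambda-1)H+\mu T,\qquad X_T\ge\lambda+1+2\sum\nolimits_t(1-z_t)c_t .
\]
Using $\eps\le1$ and adding $\sum_tz_tc_t\le H$, we get
\[
\sum\nolimits_tc_t\le\lambda H+\frac{\lambda+1}2+\frac{(1+\eps)\mu T}2 .
\]
The two choices of $(\lambda,\mu)$ give the two claims.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:size}]
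We count samples by the growth of a determinant, an idea used by \citet[Lem.~3.4]{cohen}. Since $q_t\le b\,\bv_t^\tp\bB_{t-1}^{-1}\bv_t$, each round with $\xi_t=1$ multiplies $\Det(\bB_{t-1})$ by at least $1+1/b\ge e^{1/(b+1)}$. Also, $\bB_t\preceq\bA_t+\bQ_t$ by Eq.~\ref{eq:Q}. Hence
\begin{equation}\label{eq:count}
\frac{n_t}{b+1}\le\log\Det(\bB_t/\alpha)\le\Lambda_t+\log\Det(\bI+\bA_t^{-1}\bQ_t)\le\Lambda_t+\Tr(\bA_t^{-1}\bQ_t).
\end{equation}
The last trace is $\Psi_t$ for a sketch that keeps every vector.

To bound it, fix $H\in\{1,\dots,T\}$, and replace $\bv_t$ and $\xi_t$ by zero in all rounds with $\Lambda_t>H$. Since $\Lambda_t$ is nondecreasing and $\F_{t-1}$-measurable, the resulting stream obeys Eq.~\ref{eq:kors} with floor $1$ and all sketch bits equal to $1$. Its total charge is at most $H$ by Lem.~\ref{lem:logdet}(1). So Lem.~\ref{lem:potential} applies to it with $(\lambda,\mu)=(3,0)$ and $X_0=2H+4$. By Ville's inequality,
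\[
\Tr(\bA_t^{-1}\bQ_t)\le6X_0=12H+24\qquad\text{for all $t$ with $\Lambda_t\le H$},
\]
except with probability $6^{-k}\le3^{-2}(1+\eps)^{-k}\le\delta/(3T)$. Take a union bound over $H$. If $\Lambda_t\le T$, choose $H\in[\Lambda_t,\Lambda_t+1]$, and Eq.~\ref{eq:count} gives the bound on $n_t$. If $\Lambda_t>T$, that bound is trivial.

For $m_t$, we return to the actual coins. We have $(3/2)^{z_t}2^{-\xi_t}\le1+(z_t-\xi_t)/2$, and the right side has conditional mean at most $1+\gamma/2$. Thus $(3/2)^{m_t}2^{-n_t}e^{-\gamma t/2}$ is a supermartingale, and w.p.\ at least $1-\delta/3$ it stays below $3/\delta$. Taking logarithms gives the bound on $m_t$.
\end{proof}

\section{Proofs for Section~\ref{sec:skons}}\label{app:skons}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $\F_{t-1}$ contain everything determined before the coins of round $t$, including $\bv_t$. The number $D$ of Lem.~\ref{lem:logdet} is not random.

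\textbf{Step 1: Bounding the regret.}
By Lem.~\ref{lem:ons}, Eq.~\ref{eq:main} follows from $\min\{T,\sum_tc_t\}\le4D/\theta$. If $U\le7$, this holds by Lem.~\ref{lem:logdet}(3). Otherwise $D\ge\max\{2,\Lambda_T\}$, which also settles the case $T\le8$.

Let $U>7$ and $T\ge9$. By Lem.~\ref{lem:logdet}(1), we may take $H=D$ in Cor.~\ref{cor:charge}, and $\tau_{\min}\le D/T$. If $\gamma\ge\beta D/T$, then $\theta=\gamma>0$, and Cor.~\ref{cor:charge}(1) gives
\[
\sum\nolimits_tc_t\le(3D+2)/\gamma\le4D/\theta .
\]
If $\gamma<\beta D/T$, then $\theta\le\min\{1,\beta D/T\}$, and Cor.~\ref{cor:charge}(2) gives
\[
\sum\nolimits_tc_t\le\frac{3D}2+\frac{5T}{2\beta}\le4\max\{D,T/\beta\}\le4D/\theta .
\]
Which case applies is not random, so the failure probability is at most $\delta/3$.

\textbf{Step 2: Bounding time and space.}
Store the weights by their coefficients on $\bphi_1,\dots,\bphi_t$, so that computing $\bphi_t^\tp\bu_t$ costs $\cO(t)$. The prediction $\widehat y_t$ is this number clipped to $[-C,C]$, and Eq.~\ref{eq:ons} reads
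\[
\bw_t=\bu_t-\frac{\bphi_t^\tp\bu_t-\widehat y_t}{\bphi_t^\tp\bM_{t-1}^{-1}\bphi_t}\,\bM_{t-1}^{-1}\bphi_t,\qquad
\bu_{t+1}=\bw_t-\frac{\ell_t'(\widehat y_t)}{1+z_ts_t}\,\bM_{t-1}^{-1}\bphi_t .
\]
If $\bV$ has the $m_{t-1}$ kept vectors as its columns, then
\[
\bM_{t-1}^{-1}\bphi_t=\frac1\alpha\Big(\bphi_t-\bV(\bV^\tp\bV+\alpha\bI)^{-1}\bV^\tp\bphi_t\Big).
\]
We store $(\bV^\tp\bV+\alpha\bI)^{-1}$. Applying it, or extending it by block inversion when a column is added, costs $\cO(m_t^2)$. The same formula with the weighted dictionary gives $r=\bv_t^\tp\bB_{t-1}^{-1}\bv_t$, and hence $q_t=\min\{1,br/(1+r)\}$. An iteration therefore takes $\cO(t+n_t^2+m_t^2)$ time and space.

For $T\le8$ this is constant. For $T\ge9$ we have $b\le2\beta$ and $\log(3/\delta)\le\beta$. By Cor.~\ref{cor:size}, the cost is then $\cO(t+\beta^2(1+\Lambda_t)^2+\gamma^2t^2)$ for all $t$, except with probability $2\delta/3$. The bound on $\Lambda_t$ follows from Lem.~\ref{lem:logdet}(2) and $\deff^t(\alpha/a)\le\max\{1,a\}\,\deff^t(\alpha)$, which holds eigenvalue by eigenvalue. A union bound with Step~1 completes the proof.
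\end{proof}

\end{document}
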